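# Reducing Supervised Learning to Noise-Free Classification: The Exact Value of Each Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning reduction promises that good solutions to its subproblems give a good solution to the original problem. It does not promise that the subproblems can be solved. We study a stronger model. The binary classification oracle must answer only those subproblems that a reference hypothesis for the original problem would itself solve almost perfectly. Reductions are black-box: they never inspect feature vectors, and they build each binary example from fresh independent examples.

We characterize what $T$ adaptive rounds achieve, up to arbitrarily small additive error, for every task with finitely many possible training labels. For binary classification against a hypothesis of error $p\le 1/2$, the optimal error is
$$p+\frac{p(1-2p)}{2p+T(1-2p)},$$
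so the optimal approximation ratio is $1+1/T$. One round loses nothing precisely when the task's Bayes risk is a limit of sums of weighted least-squares risks and linear terms, as it is for squared loss and log loss. Cost-sensitive classification with $r$ labels and 0/1 costs takes $\Theta(r)$ rounds to reach a small constant excess loss. The upper bounds need only a weak oracle, and are efficient when the task, $T$ and the accuracy are fixed.

## 1 Introduction

A reduction lets one learning algorithm do the work of another. Beygelzimer, Dani, Hayes, Langford and Zadrozny [1] formalized this idea and showed that binary classification is complete: one call to a binary learner handles any task with finitely many predictions, with loss bounded in terms of the learner's error rate.

Such a bound helps only if the learner can reach a small error rate, and there are two reasons why it might not.

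1. The subproblems may be noisy, so that every classifier errs often.
2. The subproblems may be harder than the original problem. For instance, the best label may be obvious while the order of the other labels is unpredictable.

The authors of [1] close by asking what can be proved under definitions that forbid turning easy problems into hard ones. We answer this for a definition that removes both difficulties. Fix any hypothesis $h^*$ for the original problem, unknown to the reduction and possibly quite inaccurate. The oracle is responsible for a subproblem only if its labels can be computed almost without error from the predictions of $h^*$. The reduction must nevertheless compete with $h^*$.

The scarce resource turns out to be adaptivity. Our contributions, for the black-box reductions of Section 3 and tasks with finitely many training labels, are as follows.

1. We show that one round of noise-free subproblems solves weighted least-squares regression to any accuracy, whatever the noise in the data (Section 4).
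2. We prove that a round can do nothing more. This characterizes the best $T$-round guarantee for every task in terms of the "less noisy" order of information theory (Section 5).
3. We solve the resulting extremal problem exactly for binary classification. One round gives $2p(1-p)$, and $T$ rounds give ratio $1+1/T$ (Section 5.2).
4. We identify the tasks that one round solves without loss. We also show that binary classification remains complete, but that cost-sensitive classification with $r$ labels now takes $\Theta(r)$ rounds for a small constant excess loss (Section 6).

## 2 Prior Work

Regret reductions, such as error-correcting tournaments [3], deal with noise by measuring the oracle against the best possible classifier. They ask the oracle to cope with noise itself, and they leave open whether the subproblems are learnable [2]. The prediction-preserving reductions of Pitt and Warmuth [21] do preserve easiness. Our solvability condition is a representation-independent relative of theirs, applied when the original problem is noisy.

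Competing with $h^*$ on arbitrary data is agnostic learning [15], and our oracle abstracts a learner for Valiant's noise-free model [23]. Hopkins et al. [11] reduce the former to the latter by running the learner on all labelings of a sample by the hypothesis class. Their calls are parallel, but in general exponentially many. Their training sets are guessed rather than drawn from an induced distribution, so that reduction is outside our model.

Several of our tools are borrowed. Boneh and Lipton [5] combine examples to amplify weak learning, and Daniely [9] combines them by majority to suppress noise. Kothari and Livni [17] extract a weak predictor from a test on many examples by a hybrid argument. They then apply agnostic boosting [13], which uses polynomially many sequential calls. We use their kind of hybrid together with residual fitting as in [22], but make no oracle calls during the fitting. Casacuberta et al. [6] obtain agnostic learning from adaptive calls to a different oracle, for multiaccuracy. Lower bounds for parallel boosting [14] concern calls on reweighted single examples.

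The subproblem of Section 4 is a random wiretap code [24, 8], and its analysis uses the soft-covering argument [10]. The less noisy order is due to Körner and Marton [16]. Its quadratic description is due to Makur and Polyanskiy [19], and its relation to operator convexity appears in [18]. Its tensorization is standard, as is the comparison between erasure and symmetric channels [20]. Our one-round value equals the nearest neighbor bound of Cover and Hart [7]. To our knowledge, the characterization of reductions by this order and the exact tradeoff in $T$ are new.

## 3 The Noise-Free Reduction Model

### 3.1 Basic Definitions

As in [1], a *task* is a triple $(K,Y,\ell)$, with training labels $K$, predictions $Y$ and loss $\ell:K\times Y\to[0,\infty)$. **Throughout, $K$ is finite.** We normalize so that $\inf_y\ell(k,y)=0$ for each $k$, except that in Section 6.2 it is simpler to leave costs unshifted.

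A *problem* is a distribution $D$ on $X\times K$, and we call elements of $X$ *points*. A hypothesis $h$ has loss $h_D=E\,\ell(k,h(x))$. The *reference hypothesis* $h^*$ is any hypothesis taking finitely many values, and $p=h^*_D$.

The *Bayes risk* of a distribution $q$ on $K$ is $H(q)=\inf_y\sum_kq_k\ell(k,y)$. It is concave and continuous on the simplex. For a finite-valued random variable $w$, the least loss of a prediction based on $w$ is
$$\mathrm{Bayes}(w)=E\,H(\Pr(k=\cdot\mid w)).$$

We state the central theorem now and define its terms next. Informally, a $(\delta,\eta)$-oracle reaches error $\eta$ on any subproblem where $h^*$ would give error $\delta$.

**Theorem 1.** *(Binary classification) For $T\ge1$ and $0\le p\le 1/2$, let*
$$g_T(p)=p+\frac{p(1-2p)}{2p+T(1-2p)}.$$

**Upper bound:** *For all $\delta,\epsilon,\zeta>0$ and $\eta<1/2$ there is a $T$-round reduction with the following property. For every binary problem, every $h^*$ of error $p\le1/2$ and every $(\delta,\eta)$-oracle, it outputs $h$ with $h_D\le g_T(p)+\epsilon$ with probability at least $1-\zeta$.*

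**Lower bound:** *For each $p$ and $T$ there are a binary problem, an $h^*$ of error $p$, and an oracle that is a $(\delta,2\delta)$-oracle for every $\delta$, on which every $T$-round reduction has $h_D\ge g_T(p)$.*

### 3.2 Reductions

A *bundle* $(x_1,\dots,x_j;a)$ is a list of points together with a finite string $a$. A *classifier* maps bundles to $\{\pm1\}$. For a set $\mathcal F$ of classifiers, an *$\mathcal F$-procedure* is a randomized procedure that treats points as sealed tokens. It may store them, put them into bundles and evaluate members of $\mathcal F$ on those bundles. It has no other access to them, and its running time is unrestricted.

**Definition 1.** A *subproblem* over $\mathcal F$ is an $\mathcal F$-procedure that maps some number $t$ of examples to a bundle and a label $b\in\{\pm1\}$. The points of the bundle come from distinct examples among these $t$. Running it on $t$ independent draws from $D$ induces a distribution $D'$ on labeled bundles.

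**Definition 2.** A *decoder* is an $\mathcal F$-procedure from bundles to $\{\pm1\}$ that may also evaluate $h^*$. A subproblem is *$\delta$-solvable* if some decoder has error at most $\delta$ on $D'$. A *$(\delta,\eta)$-oracle* returns a classifier for every subproblem it is given. If the subproblem is $\delta$-solvable, that classifier has error at most $\eta$ on $D'$. Otherwise it is arbitrary.

**Definition 3.** A *$T$-round reduction* reads independent training examples from $D$, again as sealed points with their labels. In each of $T$ rounds it submits finitely many subproblems over the classifiers returned in earlier rounds. It then outputs a hypothesis that is a procedure over all the returned classifiers. It has no access to $h^*$.

**Perspective.** Sealing the points expresses representation independence: all learning about $x$ is done by the oracle. The reductions constructed in [1] have this property. Unlike them, ours build one binary example from many original examples, which is what allows noise to be removed. We also assume independent examples from $D$, which [1] does not.

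### 3.3 Metrics of Success

**Loss and rounds.** Our main measure is the final loss as a function of $p$ and $T$. The lower bounds allow any amount of time, data and parallelism.

**Time.** We count arithmetic operations, biased coin flips and classifier evaluations at unit cost. For a fixed task, $T$, $\epsilon$ and $\eta$, our reductions submit a constant number of subproblems, with bundles of length $\mathrm{polylog}(1/\delta)$. Their own time and sample size are polynomial in $\log(1/\delta)$ and $\log(1/\zeta)$. The constants and exponents grow very quickly with $T$ and $1/\epsilon$.

**Decoder size.** For finite $Y$, our upper bounds need the oracle's promise only for decoders that are constant-depth threshold circuits of size $\mathrm{polylog}(1/\delta)$ in $a$ and the values of $h^*$.

For example, suppose that $h^*$ is a circuit of size $S$ and that circuits are PAC learnable without noise in polynomial time. The learner then needs $m$ binary examples, where $m$ is polynomial in $S$, the length of a point and $\log(1/\delta)$. An inverse polynomial $\delta$ makes $m\delta$ small. With probability at least $1-m\delta$ the training set is labeled exactly by the decoder, so the learner can serve as the oracle.

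**Independence preservation.** Binary examples built from disjoint groups of independent examples are independent.

## 4 Reduction from Weighted Regression to Noise-Free Classification

Suppose each example carries a weight $\omega\in[0,1]$ and a target $f\in[-1,1]$, both computed from it by an $\mathcal F$-procedure.

| Name | Excess loss | #Calls | Oracle error | Indep. Preserve |
|---|---|---|---|---|
| Lineup | $\tau$ | at most $8/\tau$, parallel | any $\eta<1/2$ | Yes |

**Theorem 2.** *(Lineup reduction) For all $\tau,\delta,\zeta\in(0,1)$ and $\eta<1/2$, one round of calls to any $(\delta,\eta)$-oracle yields, with probability at least $1-\zeta$, a function $\hat g:X\to[-1,1]$ with*
$$E\,\omega\,(f-\hat g(x))^2\le\min_g E\,\omega\,(f-g(h^*(x)))^2+\tau .$$

### 4.1 The Algorithm

We first remove the weights. Give each example a mark $z\in\{0,1\}$ with $\Pr(z=1)=\omega$, call $\xi=(x,z)$ an *item*, and replace $f$ by $zf$. The squared loss of a function of items is at least the weighted loss of its restriction to $z=1$, with equality if it vanishes on $z=0$. So it suffices to compete, in unweighted loss, with
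$$g^*=E[f\mid h^*(x),z].$$
Put $c^*=E(g^*)^2=E[fg^*]$. The loss of $g^*$ is $Ef^2-c^*$.

Set $\kappa=\tau/8$, $\theta=\sqrt\kappa$ and $\gamma=1-2\eta$. Let $L$ be the least odd integer with $L\ge8\ln(1/\delta)$. Let $n$ be the least integer for which $\lambda=n\theta^2$ satisfies
$$e^{-\lambda\kappa^2/128}\le\gamma/(4L).\tag{1}$$
Finally, let $t=nL$ and $\beta=\gamma/(4t)$. Note that $\beta\le\kappa$.

**Subproblems.** There is one subproblem for each *level* $c$, a multiple of $\kappa$ in $[3\kappa,1]$. Let $M=\lceil e^{\lambda(c-\kappa)/2}\rceil$. A *lineup* consists of $n$ fresh items and an $M\times n$ matrix $\sigma$ of signs.

- In a negative lineup, all signs are independent and uniform.
- In a positive lineup, one uniformly chosen row is *planted*. Its entries are redrawn independently with means $\theta f_1,\dots,\theta f_n$.

The label $b$ is uniform, and the bundle consists of $L$ independent lineups of sign $b$. The marks and matrices form the string $a$. Let $F_c$ be the returned classifier.

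**Fitting.** Given a current function $\hat g$ from items to $[-1,1]$, a random *test* at level $c$ is made as follows. Choose a position $i\in\{1,\dots,t\}$ uniformly. Generate a positive bundle, except that the planted signs after position $i$ have means $\theta\hat g(\xi)$ in place of $\theta f$. Freeze everything but the item $\xi$ and the planted sign at position $i$, and define
$$\psi(\xi)=\tfrac12\big(F_c(\text{item }\xi,\text{ sign }+1)-F_c(\text{item }\xi,\text{ sign }-1)\big).$$

Start with $\hat g=0$ and repeat these steps.

1. Draw $O(\beta^{-1}\log(1/\beta\zeta))$ tests at each level, and add the test $\psi=-\hat g$.
2. Estimate each correlation $E[(f-\hat g)\psi]$ to within $\beta/2$ on fresh examples.
3. If some estimate is at least $3\beta/2$, replace $\hat g$ by $\hat g+\beta\psi$, clipped to $[-1,1]$. Otherwise stop.

### 4.2 Analysis

The point of the construction is that a lineup has a sharp threshold, located at the mean square of the predictor.

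**Lemma 1.**

*(a) If $c\le c^*$, the subproblem at level $c$ is $\delta$-solvable.*

*(b) Suppose $E\hat g^2\le c-3\kappa$. Call a positive bundle simulated if all its planted signs have means $\theta\hat g(\xi)$. Then simulated and negative bundles are within total variation distance $\gamma/2$.*

*Proof.* (a) Accept a lineup if some row $j$ has $\sum_i\sigma_{ji}g^*(\xi_i)\ge n\theta(c^*-\kappa/4)$. For a planted row, the terms are independent, lie in $[-1,1]$ and have mean $\theta c^*$. By Hoeffding's inequality, a positive lineup is rejected with probability at most $e^{-\lambda\kappa^2/32}$.

In a negative lineup, $\sum_ig^*(\xi_i)^2\le n(c^*+\kappa/4)$ except with probability $e^{-n\kappa^2/8}$. Given such items, each row passes with probability at most
$$\exp\left(-\frac{\lambda(c^*-\kappa/4)^2}{2(c^*+\kappa/4)}\right)\le e^{-\lambda(c^*-3\kappa/4)/2}.$$
So some row passes with probability at most $2e^{-\lambda\kappa/8}$. By (1), both kinds of error have probability below $1/4$. The majority over $L$ lineups errs with probability at most $e^{-L/8}\le\delta$.

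(b) The likelihood ratio of a simulated lineup to a negative one is $\frac1M\sum_j\Lambda_j$, where
$$\Lambda_j=\prod_i\big(1+\theta\sigma_{ji}\hat g(\xi_i)\big).$$
A sign $\sigma$ of mean $u$ satisfies
$$E\ln(1+\sigma u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\le\frac{u^2+u^4}2.$$
For the planted row, $\ln\Lambda$ therefore has mean at most $\lambda(c-2\kappa)/2$. It is a sum of $n$ independent terms in $[-2\theta,2\theta]$. With $\Gamma=e^{\lambda(c-3\kappa/2)/2}$, Hoeffding's inequality gives $\Pr_{\rm planted}(\Lambda>\Gamma)\le e^{-\lambda\kappa^2/128}$.

In a negative lineup the $\Lambda_j$ are independent given the items and have mean 1. Split each into $\Lambda_jI(\Lambda_j\le\Gamma)$ and $\Lambda_jI(\Lambda_j>\Gamma)$. The first part has conditional variance at most $\Gamma$, and the second has mean $\Pr_{\rm planted}(\Lambda>\Gamma)$. Hence the distance for one lineup is
$$\tfrac12E\Big|\tfrac1M\sum_j\Lambda_j-1\Big|\le\tfrac12\sqrt{\Gamma/M}+e^{-\lambda\kappa^2/128}\le\frac{\gamma}{2L},$$
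using $\Gamma/M\le e^{-\lambda\kappa/4}$ and (1). Summing over the $L$ lineups gives the claim. ∎

*Proof (of Theorem 2).* When the estimates are accurate, each update uses a test of correlation at least $\beta$. It thus lowers $E(f-\hat g)^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ updates. On stopping, every test drawn has correlation below $2\beta$.

We claim that $E\hat g^2\ge c^*-4\kappa$ on stopping. This is trivial if $c^*<3\kappa$. Otherwise let $c$ be the largest level with $c\le c^*$. By Lemma 1(a), $F_c$ has error at most $\eta$, so its means on positive and negative bundles differ by at least $2\gamma$.

Suppose that $E\hat g^2\le c-3\kappa$ in some iteration. By Lemma 1(b), the mean of $F_c$ on positive bundles exceeds its mean on simulated bundles by at least $\gamma$. Pass from simulated to positive one position at a time. The step at position $i$ changes the mean by $\theta E[(f-\hat g)\psi]$, averaged over the tests at that position. So a random test has expected correlation at least $\gamma/t=4\beta$. Correlations are at most 2, so with probability at least $\beta$ a test has correlation at least $2\beta$.

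By a union bound, with probability $1-\zeta$ all estimates are accurate and every such iteration draws such a test. The algorithm does not stop in these iterations, which proves the claim.

On stopping, the test $-\hat g$ also gives $E[(f-\hat g)\hat g]>-2\beta$. Therefore
$$E(f-\hat g)^2=Ef^2-E\hat g^2-2E[(f-\hat g)\hat g]\le Ef^2-c^*+4\kappa+4\beta\le Ef^2-c^*+\tau.\qquad∎$$

## 5 Reduction from Any Task to Noise-Free Classification

We now show that weighted regression accounts for everything a round can do. For a finite-valued random variable $w$, weights $\omega\in[0,\infty)^K$ and targets $f\in\mathbb R^K$, let
$$R(w;\omega,f)=\min_gE\,\omega_k(f_k-g(w))^2 .$$
Say that $w$ is *less noisy* than $v$ if $R(w;\omega,f)\le R(v;\omega,f)$ for all $\omega$ and $f$. Since the weights can simulate any prior on the labels that occur, this depends only on the conditional laws of $w$ and $v$ given $k$.

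**Definition 4.** A *$T$-chain* is a finitely supported random vector $(k,v,w_1,\dots,w_T)$, with $v\in Y$, such that $w_s$ is less noisy than $v$ conditionally on each value of $w_{<s}=(w_1,\dots,w_{s-1})$. The event that $(w_1,\dots,w_s)$ takes a given value is a *cell* of depth $s$. Define
$$G_T(p)=\sup\{\mathrm{Bayes}(w_1,\dots,w_T):\ T\text{-chains with }E\,\ell(k,v)\le p\}.$$

The function $G_T$ is nondecreasing. It is also concave, because a mixture of two chains is a chain once the index of the component is added to $w_1$. In particular it is continuous for $p>0$, where the following bounds match.

**Theorem 3.** *(Optimal loss in $T$ rounds) Fix a task with finite $K$.*

**Upper bound:** *For all $\delta,\epsilon,\zeta>0$ and $\eta<1/2$, some $T$-round reduction achieves $h_D\le G_T(p+\epsilon)+\epsilon$ with probability at least $1-\zeta$, for every problem, every $h^*$ and every $(\delta,\eta)$-oracle.*

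**Lower bound:** *For each $T$-chain there are a problem, an $h^*$ of loss $E\,\ell(k,v)$, and an oracle that is a $(\delta,2\delta)$-oracle for every $\delta$, on which every $T$-round reduction has $h_D\ge\mathrm{Bayes}(w_1,\dots,w_T)$.*

### 5.1 The Algorithm

Assume $\epsilon\le1$. By compactness there is a finite set $Y_0\subseteq Y$ containing, for every $q$, a prediction with expected loss at most $H(q)+\epsilon/4$. Let $B\ge1$ bound $\ell$ on $K\times Y_0$, and set
$$\rho=\frac{\epsilon}{4BT(|K|+1)},\qquad \nu=\frac{\rho^3}{2|K||Y_0|},\qquad\tau=\frac{\rho^3\nu^2}{4}.$$

The algorithm builds functions $w_1(x),\dots,w_T(x)$. In round $s$, let $N_s$ be the number of possible values of $w_{<s}$, with $N_1=1$. Put $\tau_s=\tau/N_s$ and use grids of mesh $\tau_s/40$.

For each cell $C$ of depth $s-1$ and all grid vectors $\omega\in[0,1]^K$ and $f\in[-1,1]^K$, run the lineup reduction with weight $\omega_kI(x\in C)$, target $f_k$ and accuracy $\tau_s/2$. These runs are parallel. Let $w_s(x)$ list all the resulting predictions at $x$, rounded to the grid.

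After round $T$, predict in each cell the element of $Y_0$ with the least loss on a fresh sample.

Rounding one of the weight, the target or the prediction changes a loss by at most four times the mesh. So if all the runs succeed, then for every function $v$ of $h^*(x)$, every cell $C$ of depth $s-1$, and *all* $\omega\in[0,1]^K$ and $f\in[-1,1]^K$,
$$\min_gE\,I_C\,\omega_k(f_k-g(w_s))^2\le\min_gE\,I_C\,\omega_k(f_k-g(v))^2+\tau/N_s.\tag{2}$$
The next lemma turns this approximate chain into an exact one.

**Lemma 2.** *Let $v\in Y_0$ and suppose that (2) holds. Then there is a $T$-chain $(k,v',w'_1,\dots,w'_T)$ with $v'\in Y_0$ and $\Pr(v'\ne v)\le\rho$, in which $w'_s=(w_s,o_s)$ and $o_s\in\{k,\bot\}$. The probability that some $o_s\ne\bot$ is at most $T\rho(|K|+1)$.*

*Proof.* Let $v'$ be uniform on $Y_0$ with probability $\rho$, and equal to $v$ otherwise. In a cell $C$ of depth $s-1$, call a label $k$ *light* if $\Pr(C,k)<\rho/N_s$, and *heavy* otherwise. Let $o_s=k$ if $k$ is light or if an independent coin of bias $\rho$ lands heads. Otherwise let $o_s=\bot$. The probability bounds are immediate.

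We check the chain condition in round $s$. It is trivial in a cell where $k$ has already been revealed. Any other cell lies in an old cell $C$, and given $k$ the variables $v$, $v'$ and $w_s$ have the same laws there as in $C$. Call these channels $V$, $V'$ and $W$.

For a channel $Q$ and a nonnegative vector $q$, write $R_Q(q,f)$ for the least-squares risk when label $k$ has mass $q_k$. With $\mu_k=q_kf_k$,
$$R_Q(q,f)=\sum_kq_kf_k^2-J_Q(q,\mu),\qquad J_Q(q,\mu)=\sum_o\frac{(\sum_k\mu_kQ(o|k))^2}{\sum_kq_kQ(o|k)}.$$

Light labels contribute nothing to the risk of $w'_s$, and deleting them can only lower the risk of $v'$. So it suffices to prove $(1-\rho)R_W(q,f)\le R_{V'}(q,f)$ when $q$ is a distribution on the heavy labels. We may assume that $f$ has mean 0 and variance 1 under $q$. Then $|\mu_k|\le1$. Also $R_{V'}(q,f)\ge\rho$, since $v'$ ignores $k$ with probability $\rho$.

Put $\tilde q_k=q_k+\nu$ on the heavy labels. Apply (2) with weights $\rho\tilde q_k/(2N_s\Pr(C,k))$ and targets $\nu\mu_k/\tilde q_k$ on the heavy labels, and weight zero on the others. This gives
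$$J_W(\tilde q,\mu)\ge J_V(\tilde q,\mu)-\frac{2\tau}{\rho\nu^2}\ge J_{V'}(\tilde q,\mu)-\frac{\rho^2}2,$$
where the last step holds because $v'$ is a randomized function of $v$.

Clearly $J_W(q,\mu)\ge J_W(\tilde q,\mu)$. Every entry of $V'$ is at least $\rho/|Y_0|$, so replacing $q$ by $\tilde q$ multiplies each denominator of $J_{V'}$ by at most $1+\rho^2/2$. Since $J_{V'}(q,\mu)\le1$, we get $J_{V'}(\tilde q,\mu)\ge J_{V'}(q,\mu)-\rho^2/2$. Together,
$$R_W(q,f)\le R_{V'}(q,f)+\rho^2\le(1+\rho)R_{V'}(q,f),$$
and multiplying by $1-\rho$ finishes the proof. ∎

*Proof (of Theorem 3).* For the upper bound, let $v$ be the best prediction in $Y_0$ given $h^*(x)$. Its loss is at most $p+\epsilon/4$, so Lemma 2 gives a chain with $E\,\ell(k,v')\le p+\epsilon$. Some $Y_0$-valued function of $w'=(w'_1,\dots,w'_T)$ therefore has loss at most $G_T(p+\epsilon)+\epsilon/4$.

Evaluate this function with every $o_s$ set to $\bot$. The result is a function of $(w_1,\dots,w_T)$ alone, and the loss grows by at most $BT\rho(|K|+1)=\epsilon/4$. The last step of the algorithm selects from a finite class of bounded size, so a large enough sample loses at most another $\epsilon/4$. We divide $\zeta$ among this step and the boundedly many lineup runs.

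For the lower bound, let $x=(v,w_1,\dots,w_T)$, let $D$ be the law of the chain, and let $h^*(x)=v$. In round $s$, the oracle returns the best classifier among those that read only the string $a$ and the coordinates $w_1,\dots,w_s$ of each point. The final hypothesis then sees a test point only through $w_1,\dots,w_T$, so its loss is at least $\mathrm{Bayes}(w_1,\dots,w_T)$.

It remains to verify the oracle's promise. Fix a $\delta$-solvable subproblem of round $s$. Its label $b$, its string $a$ and its choice of points depend only on its coins and on the values $(k,w_{<s})$ of its examples. Given all of these, the pairs $(v,w_s)$ of the chosen points are independent, each with the law determined by its own $(k,w_{<s})$.

A decoder reads only $a$ and the values $(w_{<s},v)$ of the points. So $b$ can be predicted from these with mean squared error at most $4\delta$.

Now replace $v$ by $w_s$, one point at a time. At the $i$-th point, condition on all the other observed quantities, including this point's $w_{<s}$. Its label $k$ then has some law $q$. Given $k$, its $v$ and $w_s$ are independent of $b$ and are generated by the channels $V$ and $W$ of its cell. Let $f_k=E[b\mid k]$ under this conditioning. The least mean squared error for $b$ is $E\,\mathrm{Var}(b\mid k)+R_V(q,f)$ before the replacement, and $E\,\mathrm{Var}(b\mid k)+R_W(q,f)$ after it. By the chain condition it does not increase.

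So the conditional mean $\bar b$ of $b$, given what the oracle's classifier may read, satisfies $E(1-\bar b^2)\le4\delta$. That classifier has error $\frac12E(1-|\bar b|)\le\frac12E(1-\bar b^2)\le2\delta$. ∎

### 5.2 Binary Classification

Let $K=Y=\{\pm1\}$ with 0/1 loss. Every target is an affine function of $I(k=1)$, so we need consider only this target.

In a given cell, let $M_+,M_->0$ be the weighted masses of the two labels, and let $\alpha_k=\Pr(v\ne k\mid k)$. Put
$$S=\Big(\frac1{M_+}+\frac1{M_-}\Big)^{-1},\qquad\Delta=1-\alpha_+-\alpha_-,\qquad A=\sum_kM_k\alpha_k(1-\alpha_k).$$
The risk of the best constant prediction is $S$. The weighted sum of squares of $I(v=1)$ about its mean splits into $S\Delta^2$ between the labels and $A$ within them. The best prediction from the two-valued $v$ is affine, so its risk is $S$ times one minus the squared correlation, which is $S\Delta^2/(S\Delta^2+A)$. For $A>0$ this gives
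$$\frac1{R(v)}=\frac1S+\frac{\Delta^2}{A}.\tag{3}$$
If $A=0$, then either $R(v)=0$, or $\Delta=0$ and $R(v)=S$.

The difficulty in bounding $G_T$ is that a round need not lower the Bayes error at all. We instead follow a random path of cells, with regression weights given by running averages along the path.

**Lemma 3.** *Let $0<p<1/2$ and $j_s=s+1/(1-2p)$. Every $T$-chain with $\Pr(v\ne k)\le p$ has*
$$\mathrm{Bayes}(w_1,\dots,w_T)\le\frac{p\,j_T}{j_T-1}=g_T(p).$$

*Proof.* For a cell $C$ and a label $k$, let $m_k(C)=\Pr(C,k)$ and $e_k(C)=\Pr(C,k,v\ne k)$. Let $\phi(C)$ be the sum of $\min(m_+,m_-)$ over the cells of depth $T$ inside $C$. Then $\phi\le m_k$, and the value $\Phi$ of $\phi$ on the whole space is the Bayes error. Assume $\Phi>0$.

Draw a nested path of cells $C_0\supseteq\dots\supseteq C_T$ that passes through each cell $C$ with probability $\phi(C)/\Phi$. All expectations below are over this path. Define
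$$U^k_s=\frac{\phi(C_s)}{m_k(C_s)}\in(0,1],\qquad Z^k_s=\frac{e_k(C_s)}{\phi(C_s)}.$$
Since $e_k$ is additive over cells, $Z^k_s$ is a nonnegative supermartingale, and $Z_0^++Z_0^-\le p/\Phi$.

*One round.* Fix $C=C_{s-1}$ and abbreviate $U^k=U^k_{s-1}$ and $Z^k=Z^k_{s-1}$, so that $\alpha_k=U^kZ^k$. Take any $P_+,P_->0$ and use the weights $1/P_k$ on $C$. Summing over the subcells $C'$ of depth $s$ with $\phi(C')>0$, Cauchy–Schwarz gives
$$R(w_s)\ge\sum_{C'}\Big(\sum_k\frac{P_k}{m_k(C')}\Big)^{-1}\ge\frac{\phi(C)^2}{\sum_{C'}\phi(C')^2\sum_kP_k/m_k(C')}=\frac{\phi(C)}{\sum_kP_kE[U_s^k\mid C]}.$$
In particular $R(v)\ge R(w_s)>0$. For these weights,
$$\frac{\phi(C)}S=\sum_kP_kU^k,\qquad\frac A{\phi(C)}=\sum_k\frac{Z^k(1-U^kZ^k)}{P_k}.$$
Now apply (3), together with $\Delta^2/u\ge2j\Delta-j^2u$ for $u=A/\phi(C)$ and any real $j$:
$$\sum_kP_kE[U^k_s\mid C]\ \ge\ 2j+\sum_k\left[\Big(P_k-2jZ^k+\frac{j^2(Z^k)^2}{P_k}\Big)U^k-\frac{j^2Z^k}{P_k}\right].\tag{4}$$
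This also holds when $A=0$, since then $\Delta=0$ and $R(v)=S$.

*The weights.* Define positive numbers $\pi^k_s$ by
$$\pi_0^k=\frac p{2\Phi},\qquad(j_s+1)\pi^k_s=(j_s-1)\pi^k_{s-1}+2Z^k_{s-1}.$$
They are determined by $C_{s-1}$, so we may take $j=j_s$ and $P_k=j^2\pi_s^k$ in (4). Using $Z^2/\pi\ge2Z-\pi$, the coefficient of $U^k$ is at least
$$(j^2-1)\pi^k_s-2(j-1)Z^k=(j-1)^2\pi^k_{s-1}.$$
So the potential $\Psi_s=j_s^2\,E\sum_k\pi_s^kU_s^k$ satisfies
$$\Psi_s\ge\Psi_{s-1}+2j_s-E\sum_k\frac{Z^k_{s-1}}{\pi^k_s}.\tag{5}$$

We claim that the last expectation is at most 2. The number $\pi^k_s$ is a convex combination of $\pi^k_0,Z^k_0,\dots,Z^k_{s-1}$, with coefficients that depend on neither $k$ nor the path. By convexity of $1/u$, the ratio $Z^k_{s-1}/\pi^k_s$ is at most the same combination of
$$Z^k_{s-1}/\pi^k_0,\quad Z^k_{s-1}/Z^k_0,\quad\dots,\quad Z^k_{s-1}/Z^k_{s-1}.$$
Here $0/0=0$, and a positive $Z^k_{s-1}$ has only positive predecessors. The supermartingale property gives $E[Z^k_{s-1}/Z^k_i]\le1$ and $\sum_kEZ^k_{s-1}/\pi^k_0\le2$, which proves the claim.

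*Summing.* At the root $m_++m_-=1$, so
$$\Psi_0=j_0^2\,\frac p2\Big(\frac1{m_+}+\frac1{m_-}\Big)\ge2pj_0^2=j_0(j_0-1).$$
By (5), round $s$ adds at least $2(j_s-1)$. Hence $\Psi_T\ge j_T(j_T-1)$.

On the other hand, $U^k_T\le1$ and $E\sum_k\pi^k_T\le p/\Phi$, so $\Psi_T\le j_T^2\,p/\Phi$. Comparing the two bounds gives $\Phi\le pj_T/(j_T-1)$. ∎

*Proof (of Theorem 1).* Lemma 3 gives $G_T\le g_T$ on $(0,1/2)$, and always $G_T\le1/2$. The upper bound follows from Theorem 3 and the uniform continuity of $g_T$.

For the lower bound, let $0<p<1/2$ and let $k$ be uniform. Independently of $k$, take nested events $\mathcal E_0\supseteq\dots\supseteq\mathcal E_T\supseteq\mathcal E$ with
$$\Pr(\mathcal E_s)=\frac{2pj_s}{j_s-1},\qquad\Pr(\mathcal E)=p.$$
Note that $\Pr(\mathcal E_0)=1$. Let $v=-k$ on $\mathcal E$ and $v=k$ elsewhere. Let $w_s=\bot$ on $\mathcal E_s$ and $w_s=k$ elsewhere.

The only cell of depth $s-1$ in which $k$ is unknown is $\mathcal E_{s-1}$. There $\alpha_+=\alpha_-=(1-\Delta)/2$ with $\Delta=1/j_{s-1}$, and $w_s=\bot$ with conditional probability $1-\Delta^2$. Thus $R(w_s)=S(1-\Delta^2)$ for all positive weights. Also
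$$A=(M_++M_-)(1-\Delta^2)/4\ge S(1-\Delta^2),$$
so (3) gives $R(v)\ge S(1-\Delta^2)$. If a weight is zero, both risks vanish.

This is therefore a $T$-chain. Its Bayes error is $\Pr(\mathcal E_T)/2=g_T(p)$, and Theorem 3 applies. The case $p=0$ is trivial. For $p=1/2$, take $v$ independent of $k$ and every $w_s$ constant. ∎

## 6 The Structure of Noise-Free Reductions

### 6.1 Tasks That Need Only One Round

Call a task *lossless* if $G_1(p)\le p$ for all $p$. By Theorem 3, these are exactly the tasks for which one round always comes arbitrarily close to the loss of $h^*$. Let
$$H_{\omega,f}(q)=\min_{u\in\mathbb R}\sum_kq_k\omega_k(f_k-u)^2.$$
Let $\mathcal W$ be the set of uniform limits, on the simplex, of functions of the form (linear function) + (finite sum of functions $H_{\omega,f}$).

**Theorem 4.** *A task with finite $K$ is lossless if and only if its Bayes risk $H$ lies in $\mathcal W$.*

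*Proof.* The average of $H_{\omega,f}$ over the posteriors given $w$ is $R(w;\omega,f)$, and the average of a linear function does not depend on $w$. So if $H\in\mathcal W$ and $w$ is less noisy than $v$, then $\mathrm{Bayes}(w)\le\mathrm{Bayes}(v)\le E\,\ell(k,v)$.

Suppose $H\notin\mathcal W$. Since $\mathcal W$ is a closed convex cone, the Hahn–Banach and Riesz theorems give finite positive measures $\mu_1,\mu_2$ on the simplex with
$$\int H\,d\mu_1>\int H\,d\mu_2,\qquad\int H'\,d\mu_1\le\int H'\,d\mu_2\quad\text{for all }H'\in\mathcal W.$$
Testing on linear functions shows that they have the same mass, which we scale to 1, and the same mean.

Triangulate the simplex finely. Spread $\mu_1$ onto the vertices by barycentric coordinates, and collapse $\mu_2$ to its mean within each piece. The first operation can only lower the integral of a concave function, and the second can only raise it. So the weak inequalities survive. The strict one survives by uniform continuity of $H$.

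The two measures are now finitely supported with a common mean. They are therefore the laws of the posteriors of two signals about one random label $k$. Let $w_1$ be the first signal, and let $v$ be a nearly optimal prediction from the second. Then $w_1$ is less noisy than $v$, while $\mathrm{Bayes}(w_1)>E\,\ell(k,v)$. ∎

Squared loss on real or vector predictions is plainly lossless. So is log loss, because each term of the entropy satisfies
$$-q\ln q=\int_0^\infty\frac{q(1-q)}{q+u}\,\frac{du}{1+u},$$
with uniform convergence. The first factor is $H_{\omega,f}$ with $f$ the indicator of one label, weight $1/u$ on that label and weight $1/(1+u)$ on the others.

For the next statement we use the Löwner–Kraus representation [4, Section V.4]. A function on $(-1,1)$ is operator concave if and only if it equals an affine function minus $\int z^2/(1-uz)\,d\mu(u)$, for a finite positive measure $\mu$ on $[-1,1]$.

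**Corollary 1.** *A task with $|K|=2$ is lossless if and only if $H$ is operator concave. A task with finite $Y$ is lossless only if one prediction is optimal for every $q$.*

*Proof.* Parametrize any segment of the simplex by $z\in(-1,1)$. Along it, $H_{\omega,f}$ is an affine function minus $(a+bz)^2/(1-uz)$, for some $a,b$ and $|u|\le1$. Up to an affine function this equals $-(b+au)^2z^2/(1-uz)$. Operator concavity passes to limits, so every member of $\mathcal W$ is operator concave, and hence smooth, on every open segment. For finite $Y$ the function $H$ is piecewise linear, so it must be linear. A prediction that is optimal at an interior point is then optimal everywhere.

Conversely, let $|K|=2$ and $q_\pm=(1\pm z)/2$. For $|u|<1$, the choice $\omega_\pm=1\mp u$ and $f_\pm=\pm1$ gives a positive multiple of $-z^2/(1-uz)$, up to an affine function. If $H$ is operator concave, its boundedness rules out atoms of $\mu$ at $\pm1$, and its representation extends to $z=\pm1$ by continuity. Restricting $\mu$ to compact subintervals gives members of $\mathcal W$, which converge uniformly to $H$ by Dini's theorem. ∎

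### 6.2 Completeness

In the model of [1], one call reduces cost-sensitive classification to binary classification. In ours, completeness survives, but the number of rounds is linear in the number of labels.

**Theorem 5.** *(Rounds for cost-sensitive classification)*

**Upper bound:** *Every task with finite $K$, $r$ predictions and losses in $[0,1]$ has $G_T(p)\le p+\sqrt{r/(4T)}$. Multiclass classification has $G_T(p)\le p+1/\sqrt T$ for every $r$.*

**Lower bound:** *For $K=\{0,1\}^r$, $\ell(k,y)=k_y$ and $1\le T\le r/16$, there is a $p$ with $G_T(p)>p+1/10$.*

*Proof.* Fix a chain. Let $c=(\ell(k,y))_y$, $c_s=E[c\mid w_1,\dots,w_s]$ and $c'_s=E[c\mid w_{<s},v]$. The chain condition with unit weights gives $E\|c-c_s\|^2\le E\|c-c'_s\|^2$. Equivalently,
$$E\|c_s-c_{s-1}\|^2\ge E\|c'_s-c_{s-1}\|^2.$$
Moreover,
$$\mathrm{Bayes}(w_1,\dots,w_T)-E\,\ell(k,v)\le E[c_{s-1}(v)-c'_s(v)]\le\big(E\|c'_s-c_{s-1}\|^2\big)^{1/2}.$$
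The $T$ squared increments sum to at most $\sum_y\mathrm{Var}\,\ell(k,y)$. This is at most $r/4$ in general, and at most 1 for multiclass classification. Taking the smallest increment proves the upper bound.

For the lower bound, let $k$ be uniform on $\{0,1\}^r$, with coordinate average $\bar k$. Let
$$\Pr(v=y\mid k)=\frac1r\Big(1-\frac{k_y-\bar k}{2}\Big)\ge\frac1{2r}.$$
Then $p=Ek_v=\frac12-\frac18(1-\frac1r)\le\frac{49}{128}$, since $r\ge16$. Each $w_s\in\{0,1\}^r$ flags every label of cost 1 with probability $1/r$ and flags no others. All these choices are independent given $k$, so the channels are the same in every cell.

To check the chain condition, take any prior on $K$ and any target $f$ of mean zero, and put $u=E[fk]\in\mathbb R^r$, with coordinate average $\bar u$. The variance of $f$ explained by $v$ is
$$\sum_y\frac{((u_y-\bar u)/2r)^2}{\Pr(v=y)}\le\frac{\|u\|^2}{2r}.$$
The statistic $\langle u,w_s\rangle$ has covariance $\|u\|^2/r$ with $f$. Its variance is at most
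$$\frac{\|u\|^2}r+\frac{\mathrm{Var}\langle u,k\rangle}{r^2}\le\frac{5\|u\|^2}{4r}.$$
So $w_s$ explains at least $4\|u\|^2/(5r)$, and is less noisy than $v$.

After $T$ rounds, a flagged label has cost 1. An unflagged label has expected cost $a/(1+a)$, where $a=(1-1/r)^T\ge15/16$. The Bayes loss is therefore at least $\frac{15}{31}>\frac{49}{128}+\frac1{10}$. ∎

## 7 Concluding Remarks

We studied black-box reductions whose oracle is responsible only for subproblems that a reference hypothesis solves almost perfectly. Three facts describe them.

1. A round of such calls is worth exactly a round of weighted least-squares regression.
2. The quality of the oracle hardly matters. A weak learner for nearly noise-free subproblems gives the same optimal loss as an oracle that is within a factor 2 of every decoder.
3. Adaptivity does matter. For binary classification, $T$ rounds give ratio $1+1/T$ and no better.

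Several questions are left open.

1. (efficiency) Can the bound of Theorem 1 be reached in time polynomial in both $T$ and $1/\epsilon$?
2. (more labels) What is $G_T$ for multiclass classification? For fixed $p\in(0,1/2)$, our bounds put the excess loss between order $1/T$ and order $1/\sqrt T$.
3. (computation) The oracle in our lower bound is computationally unrestricted. In wiretap coding, obfuscation overcomes the less noisy barrier against efficient adversaries [12]. Can it also save rounds when the oracle is efficient?
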